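# Signed treks, covariance and confounding bias

Claude

*Autonomous unpublished manuscript*

**Summary.** VanderWeele and Robins gave two principal rules for signed causal directed acyclic graphs, one for the sign of a covariance and one for the sign of confounding bias. Both are treated here by a single induction: condition on the earliest node at the top of a collider-free path and apply Chebyshev's inequality in one variable. The covariance theorem is obtained in full, under a weaker hypothesis and without regularity conditions. The bias theorem, as stated in their manuscript, is shown to be false. It is proved for exactly those signed graphs and adjustment sets on which it is valid.

*Keywords:* Bias; Chebyshev's inequality; Confounding; Monotonic effects; Treks.

## 1. Introduction

In a linear structural equation model the covariance of two variables is a sum of contributions from the collider-free paths that join them (Wright, 1921). It is therefore non-negative when all these paths are positive. Wellman (1990) attached signs to the edges of non-parametric models by means of stochastic dominance, and Druzdzel and Henrion (1993) propagated such signs along paths. For non-binary variables, however, stochastic dominance cannot in general be propagated against the direction of an edge (Carter, 2022). VanderWeele and Robins developed a causal theory of signed edges in the manuscript *Signed directed acyclic graphs for causal inference*, which we cite as VR. Its main results are Theorem 4, on covariance, and Theorem 5, on confounding bias. Related results appear in VanderWeele (2008), VanderWeele et al. (2008) and VanderWeele and Robins (2009a, b). All statements and theorem numbers attributed to VR are those of the manuscript, which we have not compared with the journal version (VanderWeele and Robins, 2010).

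This paper gives a shorter route to these results. The proof of VR Theorem 4, which is the closest earlier argument known to us, uses a theorem on changes of sign, an integration by parts, a lemma on nested conditional expectations, a marginalization theorem, the multivariate association inequality of Esary et al. (1967) and a decomposition of the covariance over layers of common causes. We use one observation about rerouting a path, one coupling and Chebyshev's inequality. The coupling is the standard quantile construction (Veinott, 1965; Barlow and Proschan, 1975). Induction by conditioning on one variable is also classical for correlation inequalities (Harris, 1960; Lehmann, 1966; Esary et al., 1967). What we add is the choice of that variable. It is chosen so that conditioning on it amounts to intervening on it, and an intervention leaves a smaller problem of the same kind.

We first fix terminology. A causal directed acyclic graph (Pearl, 1995) has finitely many nodes, each generated by an equation $V=f_V(pa_V,\epsilon_V)$, where $pa_V$ denotes the parents of $V$ and the errors $\epsilon_V$ are mutually independent. Variables take values in standard Borel spaces. The function $f_V$ is defined for every combination of parent values and is allowed to ignore a parent. We write $Y_{T=t}$ for the value of $Y$ when the equation for $T$ is replaced by the constant $t$. Each node counts as its own ancestor and descendant. The words *earliest* and *latest* refer to a fixed ordering in which parents precede their children.

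The nodes of a path are distinct. An interior node of a path is a collider if both adjoining edges point into it. A path is unblocked given a set $X$ if each of its colliders is an ancestor of a member of $X$ and none of its other interior nodes is in $X$. A back-door path from $A$ is a path whose first edge points into $A$. For the result on bias we need two standard facts about disjoint sets of nodes $B$, $B'$ and $X$ (Lauritzen et al., 1990).

(i) If $X$ blocks all paths between $B$ and $B'$, then $B$ and $B'$ are independent given $X$.

(ii) $X$ blocks all these paths if and only if it separates $B$ from $B'$ in the moral graph of the set of ancestors of $B\cup B'\cup X$. This is the undirected graph on that set which joins two nodes if they are adjacent or have a common child in the set.

Let $A$ be binary, let $X$ consist of non-descendants of $A$, and put
$$S_a=E\{E(Y\mid A=a,X)\}.$$
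VR Theorem 5 asserts that $S_1\ge E(Y_{A=1})$ and $S_0\le E(Y_{A=0})$ whenever conditioning on $X$ opens no back-door path from $A$ to $Y$ and all those left unblocked are positive. The following example shows that this statement needs to be amended.

*Example 1.* Let $U$ and $\epsilon$ be Bernoulli with probability $1/2$ and let $\epsilon_A$ be uniform on $(0,1)$, all independent. Put
$$M=\max(U,2\epsilon),\qquad X=1(M\ge1),\qquad A=1\{\epsilon_A\le(1+2U)/4\},\qquad Y=A+M.$$
The edges are $U\to M$, $U\to A$, $M\to X$, $M\to Y$ and $A\to Y$, and every equation is non-decreasing in every parent. The only back-door path, $A\leftarrow U\to M\to Y$, is positive and is unblocked with or without conditioning on $X$.

If $X=0$ then $M=0$. Given $X=1$, an event of probability $3/4$, the pair $(U,M)$ is uniform on $(0,2),(1,1),(1,2)$. Conditioning further on $A=1$ weights these points in the ratio $1:3:3$, and conditioning on $A=0$ weights them in the ratio $3:1:1$. Since $E(M)=5/4$,
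$$S_1=1+\frac34\cdot\frac{11}{7}=\frac{61}{28}<\frac94=E(Y_{A=1}),\qquad S_0=\frac34\cdot\frac95=\frac{27}{20}>\frac54=E(Y_{A=0}).$$
Both asserted inequalities fail.

Section 2 defines signed treks and states the rerouting lemma. Section 3 concerns interventions, section 4 covariance and section 5 confounding. Section 6 contains concluding remarks, and the proofs are in the Appendix.

## 2. Signed edges and treks

*Definition 1 (Signs).* An edge $W\to V$ between real-valued nodes may be labelled positive if $pr\{f_V(pa_V,\epsilon_V)\ge v\}$ is non-decreasing in the value of $W$, for every $v$ and all values of the other parents. It may be labelled negative if this probability is non-increasing. Nothing is assumed about an unlabelled edge. If all the edges of a path are labelled, its sign is the product of their signs, taken as $\pm1$. A path with a single node is positive.

*Remark 1.* This is the weak monotonic effect of VR, with the conditional distribution of $V$ taken to be the one supplied by its equation. Their monotonic effect, which requires $f_V$ itself to be monotone in $W$, is a special case. The results below therefore cover both notions.

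*Definition 2 (Trek).* A trek between distinct nodes $A$ and $Y$ is a path between them with no collider. It consists of two directed paths, its *sides*, which run from a node called its *top* to $A$ and to $Y$ and meet only at the top. The top may be $A$ or $Y$.

The term comes from the theory of linear models (Spirtes et al., 1993; Sullivant et al., 2010), where such paths are also called simple treks.

*Lemma 1.* Suppose that there is a trek between $A$ and $Y$ and that all such treks are positive. Let $T$ be the earliest of their tops. Then

(a) every directed path from an ancestor of $T$ to $A$ or to $Y$ contains $T$;

(b) all directed paths from $T$ to $A$ or to $Y$ have one and the same sign.

## 3. Signed paths and the effect of an intervention

*Theorem 1.* Suppose that every directed path from $T$ to $Y$ has sign $s$. Then $sE\{\psi(Y_{T=t})\}$ is non-decreasing in $t$ for every bounded non-decreasing function $\psi$.

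By truncation the same holds for $sE(Y_{T=t})$ when these means are finite, which gives VR Theorem 3. The result goes back to Wellman (1990). We include a proof so that the argument is self-contained.

## 4. Covariance and signed treks

*Theorem 2.* Let $A$ and $Y$ be distinct real-valued nodes. If every trek between them is positive, then
$$\mathrm{cov}\{\phi(A),\psi(Y)\}\ge0$$
for all bounded non-decreasing $\phi$ and $\psi$, and $\mathrm{cov}(A,Y)\ge0$ whenever $A$, $Y$ and $AY$ are integrable. If every trek is negative, the inequalities are reversed.

A common cause of $A$ and $Y$ is a third node having a directed path to $A$ that avoids $Y$ and a directed path to $Y$ that avoids $A$. This is the sense used in the proofs of VR and made explicit by VanderWeele and Robins (2009a). VR call $A$ and $Y$ positively monotonically associated if the directed paths between them are positive and, for each common cause, its directed paths to $A$ agree in sign with its directed paths to $Y$. For negative monotonic association the directed paths between them are negative and the signs from each common cause are opposite.

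*Corollary (VR Theorem 4).* Positive monotonic association implies $\mathrm{cov}(A,Y)\ge0$, and negative monotonic association implies $\mathrm{cov}(A,Y)\le0$.

Indeed, a trek either is a directed path or has a common cause as its top. All treks are thus positive in the first case and negative in the second.

*Remark 2.* Under positive monotonic association, Lemma 1(b) is part of the hypothesis, so the corollary needs only part (a). Part (b) gives the extra generality required in section 5. For example, take positive edges $C\to A$ and $C\to Y$ and an unlabelled edge $Z\to C$. The only back-door path is positive, but $A$ and $Y$ are not monotonically associated. Nor need they be monotone in $Z$, so the usual inequality for monotone functions of independent variables does not apply directly. Theorem 2 covers this graph.

## 5. Confounding and signed treks

In this section $A$ is binary and $X$ is a set of non-descendants of $A$ that does not contain $Y$. (If it does, then trivially $S_a=E(Y)=E(Y_{A=a})$.) So that the quantities compared are defined, we assume that $0<pr(A=1\mid X)<1$ almost surely and that $Y_{A=0}$ and $Y_{A=1}$ are integrable. Let $D$ be the set of ancestors of members of $X$, so that $X\subseteq D$ and $A\notin D$. We replace the requirement that $X$ open no back-door path by the following condition.

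(C) Each back-door path from $A$ to $Y$ that is unblocked given $X$ has at most one node in $D$.

*Theorem 3.* Suppose that (C) holds. If all back-door paths from $A$ to $Y$ that are unblocked given $X$ are positive, then
$$S_1\ge E(Y_{A=1}),\qquad S_0\le E(Y_{A=0}).$$
If they are all negative, the inequalities are reversed.

*Remark 3.* A collider on an unblocked path lies in $D$ together with its two neighbours. Thus (C) says that $X$ opens no back-door path and that, on each one left unblocked, only the top may have a descendant in $X$. It adds nothing to the hypotheses of VR when $X$ contains all its ancestors, as it does when $X$ is empty and in their antihistamine example.

Their proof treats $X$ as a set of non-descendants of each uncontrolled confounder when it invokes their Lemma 4. This is the step that fails in Example 1, where $X$ descends from $U$. Conditioning on $X$ there makes $U$ dependent on the error $\epsilon$, a phenomenon that Pearl (2009) describes as a virtual collider. We recall that later statements of the bias rule by these authors place further restrictions on $X$, such as that it contain its ancestors. We claim no priority for the observation that some restriction is needed.

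Among the graphs admitted by VR Theorem 5, condition (C) excludes only those on which its conclusion can fail.

*Proposition 1.* Fix a signed graph and $A$, $Y$ and $X$ as above. Suppose that all back-door paths from $A$ to $Y$ that are unblocked given $X$ are positive treks, but that (C) fails. Then there are structural equations, monotone as the signs prescribe, for which $S_1<E(Y_{A=1})$ and $S_0>E(Y_{A=0})$.

The negative case follows on replacing $Y$ by $-Y$. Proposition 1 uses the convention that an equation may ignore a parent, whereas Example 1 does not.

## 6. Discussion

The rules for covariance and for bias are two applications of one inequality. The first applies Theorem 2 to $A$ and $Y$, and the second applies it to $A$ and $Y_{A=a}$ within strata of $X$. The passage from the latter dependence to the sign of the bias is familiar from work on monotone confounding and monotone treatment selection (VanderWeele, 2008; Jiang et al., 2014).

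The induction is short because an intervention preserves the signs of all remaining edges. Conditioning does not do so in general, as Example 1 shows, but at the earliest top of a trek the two operations have the same effect on $A$ and $Y$.

## Appendix A

### A.1. Proof of lemma 1

Let $\pi$ be a trek with top $T$.

(a) Suppose not, and let $Z$ be the latest ancestor of $T$ with a directed path to $A$ or $Y$ that avoids $T$. Follow this path until it first meets $\pi$, at $V\ne T$, and take also a directed path from $Z$ to $T$. By the choice of $Z$ the two paths share only $Z$, and by acyclicity the second meets $\pi$ only at $T$. Substituting them for the part of $\pi$ between $T$ and $V$ gives a trek whose top $Z$ is earlier than $T$, a contradiction.

(b) For $V$ on $\pi$, let $\sigma(V)$ be the sign of the part of $\pi$ between $V$ and $A$. Then $\sigma(A)=\sigma(Y)=1$. Cut a directed path from $T$ to $A$ or $Y$ at its visits to $\pi$, and consider one piece, running from $W$ to $V$. By acyclicity, either $V$ lies below $W$ on a side of $\pi$, or the two lie on opposite sides and neither is $T$. Substituting the piece for the part of $\pi$ between $W$ and $V$ gives a trek, with top $T$ in the first case and $W$ in the second. Both treks are positive, so the piece has the sign of the part it replaced, namely $\sigma(W)\sigma(V)$. The product over all pieces is $\sigma(T)$. ∎

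### A.2. Proof of theorem 1

Let $P$ be the set of nodes on directed paths from $T$ to $Y$. If $P$ is empty, $Y_{T=t}$ does not depend on $t$. Otherwise, for each $V\in P$ all directed paths from $T$ to $V$ have the same sign $s_V$, as we see by appending a fixed directed path from $V$ to $Y$. Hence $s_T=1$, $s_Y=s$, and an edge $W\to V$ within $P$ has sign $s_Ws_V$.

Fix $t\le t'$. Going through the ancestors of $Y$ in order, we generate values $V$ under the intervention $T=t$ and $V'$ under $T=t'$ so that
$$V'=V\quad(V\notin P),\qquad s_V(V'-V)\ge0\quad(V\in P).$$
This holds at $T$. An ancestor of $Y$ outside $P$ has no parent in $P$, and we give it the same error in both copies. For $V\in P\setminus\{T\}$, change its parents one at a time from their unprimed to their primed values. By Definition 1, each change moves the distribution of $V$ stochastically in the direction $s_V$. The two quantile functions are therefore ordered, and we obtain $V$ and $V'$ by evaluating them at one new uniform variable. At the end $s(Y'-Y)\ge0$, and the result follows. ∎

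### A.3. Proof of theorem 2

We use induction on the number of edges. If there is no trek, then $A$ and $Y$ have no common ancestor, since the latest one would be the top of a trek. They are then functions of disjoint sets of errors and are independent.

Otherwise take $T$ from Lemma 1, let $F$ be its distribution, and put
$$g(t)=E\{\phi(A_{T=t})\},\qquad h(t)=E\{\psi(Y_{T=t})\}.$$
By Lemma 1(a), $A_{T=t}$ and $Y_{T=t}$ involve none of the errors of the ancestors of $T$, and these errors determine $T$. Moreover, evaluating the two counterfactuals at $t=T$ returns $A$ and $Y$. This gives the two equalities in
$$
\begin{aligned}
E\{\phi(A)\psi(Y)\}&=\int E\{\phi(A_{T=t})\psi(Y_{T=t})\}\,dF(t)\\
&\ge\int gh\,dF\ \ge\ \int g\,dF\int h\,dF\ =\ E\{\phi(A)\}E\{\psi(Y)\}.
\end{aligned}
$$
The first inequality is the induction hypothesis: setting $T=t$ removes the edges at $T$, of which there is at least one, and preserves the signs of the others. The second is Chebyshev's inequality. By Lemma 1(b) and Theorem 1, $g$ and $h$ are monotone in the same direction, so $\{g(t)-g(t')\}\{h(t)-h(t')\}\ge0$, and we integrate this with respect to $dF(t)\,dF(t')$.

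The statement about $\mathrm{cov}(A,Y)$ follows by truncating both variables at $\pm n$ and using dominated convergence. The negative case follows on replacing $Y$ by $-Y$. ∎

### A.4. Proof of theorem 3

Replacing $Y$ by $-Y$ if necessary, we consider the positive case. We may assume that $Y\notin D$. Otherwise we use as the outcome a new child of $Y$ equal to $Y$, which merely lengthens each back-door path by a positive edge. With $p=pr(A=1\mid X)$,
$$S_1-E(Y_{A=1})=E\left\{\frac{\mathrm{cov}(A,Y_{A=1}\mid X)}{p}\right\},\qquad E(Y_{A=0})-S_0=E\left\{\frac{\mathrm{cov}(A,Y_{A=0}\mid X)}{1-p}\right\}.$$
By Theorem 2 it suffices to represent the distribution of $(A,Y_{A=a})$ given $X=x$ on a graph in which all treks between these two variables are positive.

Divide $D\setminus X$ into *classes*, the connected components left when $X$ is removed from the moral graph of $D$. Apply (i) and (ii) to the subgraph on $D$. They show that the classes are mutually independent given $X$, and that any two members of a class are joined by a path within $D$ that is unblocked given $X$. The errors of the nodes outside $D$ are independent of all the variables in $D$.

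Delete the edges out of $A$, writing the constant $a$ in the equations of its children. This turns $Y$ into $Y_{A=a}$ and leaves $A$ unchanged, as in the node splitting of Richardson and Robins (2013). Delete also the edges into $D$, substitute $x$ for $X$, and discard $X$ and all nodes that are no longer ancestors of $A$ or $Y$. Finally, whenever two or more members of a class remain, merge them into one vector-valued node with unlabelled edges. Given $X=x$, the result is a signed causal directed acyclic graph, in which what remains of each class is a parentless node serving as its own error.

A trek of this graph with no merged node is an unblocked back-door path of the original graph, and so is positive. It remains to show that no trek contains a merged node. Such a node has no parents and would have to be the top. Two distinct members of it would then have disjoint directed paths, one to $A$ and one to $Y$, meeting $D$ only at their starting points. This is immediate if the two sides start at different members. If they start at the same member, follow a remaining directed path from another member towards $A$ or $Y$ until it first meets the trek, continue along that side, and keep the other side.

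Join the two members by an unblocked path within $D$. Together with the two directed paths, this forms a back-door path of the original graph. It is unblocked given $X$, because the two junctions are non-colliders outside $X$. It has two nodes in $D$, contrary to (C). ∎

### A.5. Proof of proposition 1

We embed the mechanism of Example 1 in the graph. Let $\pi$ be an unblocked back-door trek with at least two nodes in $D$. Let $T$ be its top and $V$ its latest node in $D$. Then $V\ne T$, $V\ne A$ and $V\notin X$. A shortest directed path $\rho$ from $V$ to $X$ meets $\pi$ only at $V$ and meets $X$ only at its end. Thus $\pi\cup\rho$ is a tree directed away from $T$. Let $s_W$ be the sign of the path in this tree from $T$ to $W$, counting unlabelled edges as positive.

Let $U$, $\epsilon$, $\epsilon_A$ and $M=\max(U,2\epsilon)$ be as in Example 1, with $U$ the error of $T$ and $\epsilon$ the error of $V$. For nodes $W\ne A$ put
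$$
W=\begin{cases}
s_WM & \text{if } W \text{ is } V \text{ or lies below } V \text{ on } \pi,\\
s_WU & \text{if } W \text{ is any other node of } \pi,\\
s_W1(M\ge1) & \text{if } W \text{ follows } V \text{ on } \rho,\\
0 & \text{otherwise.}
\end{cases}
$$
Put $A=1(\epsilon_A\le 1/2+s_AN/8)$, where $N=M$ if $V$ is on the side of $\pi$ leading to $A$, and $N=U$ otherwise. Each node of the tree other than $T$ is a function of its own error and of its parent in the tree, monotone in that parent with the prescribed sign. All other parents are ignored. Also $1/4\le pr(A=1\mid X)\le3/4$.

Here $Y_{A=a}=Y$, and $Y$ is $s_Y$ times whichever of $U$ and $M$ is not $N$. Since $\pi$ is positive, $s_As_Y=1$, and hence
$$\mathrm{cov}(A,Y_{A=a}\mid X)=\tfrac18\,\mathrm{cov}(U,M\mid X).$$
Conditioning on $X$ is the same as conditioning on whether $M\ge1$. The conditional covariance of $U$ and $M$ is $0$ when $M=0$, and is $1-(2/3)(5/3)=-1/9$ when $M\ge1$. The two identities at the start of A.4, which do not depend on (C), give the result. ∎

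## References

Barlow, R. E. and Proschan, F. (1975). *Statistical Theory of Reliability and Life Testing*. New York: Holt, Rinehart and Winston.

Carter, J. S. (2022). A note on incorrect inferences in non-binary qualitative probabilistic networks. arXiv:2208.09344.

Druzdzel, M. J. and Henrion, M. (1993). Efficient reasoning in qualitative probabilistic networks. In *Proceedings of the 11th National Conference on Artificial Intelligence*, 548-553.

Esary, J. D., Proschan, F. and Walkup, D. W. (1967). Association of random variables, with applications. *Ann. Math. Statist.* **38**, 1466-1474.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Camb. Phil. Soc.* **56**, 13-20.

Jiang, Z., Chiba, Y. and VanderWeele, T. J. (2014). Monotone confounding, monotone treatment selection and monotone treatment response. *J. Causal Inference* **2**, 1-12.

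Lauritzen, S. L., Dawid, A. P., Larsen, B. N. and Leimer, H. G. (1990). Independence properties of directed Markov fields. *Networks* **20**, 491-505.

Lehmann, E. L. (1966). Some concepts of dependence. *Ann. Math. Statist.* **37**, 1137-1153.

Pearl, J. (1995). Causal diagrams for empirical research. *Biometrika* **82**, 669-688.

Pearl, J. (2009). *Causality: Models, Reasoning, and Inference*, 2nd edn. Cambridge: Cambridge University Press.

Richardson, T. S. and Robins, J. M. (2013). Single world intervention graphs (SWIGs). Working Paper 128, Center for Statistics and the Social Sciences, University of Washington.

Spirtes, P., Glymour, C. and Scheines, R. (1993). *Causation, Prediction and Search*. New York: Springer-Verlag.

Sullivant, S., Talaska, K. and Draisma, J. (2010). Trek separation for Gaussian graphical models. *Ann. Statist.* **38**, 1665-1685.

VanderWeele, T. J. (2008). The sign of the bias of unmeasured confounding. *Biometrics* **64**, 702-706.

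VanderWeele, T. J., Hernán, M. A. and Robins, J. M. (2008). Causal directed acyclic graphs and the direction of unmeasured confounding bias. *Epidemiology* **19**, 720-728.

VanderWeele, T. J. and Robins, J. M. (VR). Signed directed acyclic graphs for causal inference. Manuscript, University of Chicago and Harvard School of Public Health.

VanderWeele, T. J. and Robins, J. M. (2009a). Minimal sufficient causation and directed acyclic graphs. *Ann. Statist.* **37**, 1437-1465.

VanderWeele, T. J. and Robins, J. M. (2009b). Properties of monotonic effects on directed acyclic graphs. *J. Mach. Learn. Res.* **10**, 699-718.

VanderWeele, T. J. and Robins, J. M. (2010). Signed directed acyclic graphs for causal inference. *J. R. Statist. Soc. B* **72**, 111-127.

Veinott, A. F. (1965). Optimal policy in a dynamic, single product, nonstationary inventory model with several demand classes. *Oper. Res.* **13**, 761-778.

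Wellman, M. P. (1990). Fundamental concepts of qualitative probabilistic networks. *Artificial Intelligence* **44**, 257-303.

Wright, S. (1921). Correlation and causation. *J. Agric. Res.* **20**, 557-585.
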